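# Exact Horizon Growth of Time-Dependent Barrier Certificates for Path Disconnectedness

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-dependent barrier function shows that two subsets of a compact set cannot be joined inside that set within a time horizon $T$. This paper determines how long a horizon a barrier of degree $d$ can certify. For sets in different connected components, the longest horizon is $e^{(\beta+o(1))d}$. The exponent $\beta$ is the largest depth of a system of plurisubharmonic wells that separates the two sets in complex space. Sum-of-squares programs attain the same exponent for every Archimedean description of the sets, so their least feasible degree is $(1/\beta+o(1))\log T$. Barriers of the form $p(x)+tq(x)$ suffice, whereas barriers of the form $p(x)+ct$ can lose an arbitrarily large factor in the exponent. A gap of width $\delta$ in a set of radius $R$ gives the dimension-free bound $\beta\ge\delta/(2R)$, whose constant is sharp. The exponent is evaluated for example sets.

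## 1 Introduction

Consider compact sets $X_0,X_1\subset X\subset\mathbb R^n$. Henrion, Miller and Safey El Din [1] certify that no path in $X$ joins $X_0$ to $X_1$ by a time-dependent version of the barrier functions of [2]. Their certificate $v(t,x)$ is positive on $X_0$ at time $0$, nonpositive on $X_1$ at time $T$, and nondecreasing along every motion of speed at most one in $X$. It excludes paths of length at most $T$. The horizon is therefore chosen above the geodesic diameters of the components of $X$, and general bounds on these diameters are exponential in $n$ [3].

The work in [1] shows that each horizon is reached at some degree of the Moment-Sum-of-Squares (SOS) hierarchy, but it does not relate the degree to the horizon. This paper asks the following question: *by what factor does one additional degree multiply the certified horizon, and is that factor smaller for SOS certificates than for arbitrary polynomial barriers?*

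Convergence rates of the hierarchy in optimal control are given in [4, 5], and degree bounds for separating polynomials are given in [6]. The optimal dependence of Putinar certificates on the positivity margin was recently found in [7, 8], for polynomials of bounded degree. These bounds contain constants that depend on the constraint polynomials. They do not identify a growth factor in the present problem, where the degree of the polynomial to be certified also tends to infinity.

Approximation theory suggests an answer. By the Bernstein–Walsh–Siciak theorem [9, 10], a locally constant function on a regular compact set is approximated at a geometric rate. This rate is set by the height $\beta_0$ at which the sublevel sets of the Green function merge; see [11] for fine asymptotics on two intervals. We show that $\beta_0$ is the correct exponent when $X$ has two components, but not in general. A barrier may increase at exponentially different rates on different components, and it can profit from doing so. The correct exponent $\beta$ assigns a separate level to each group of components.

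The upper bound rests on the observation that the gradient of a barrier is itself a potential with deep wells. The matching construction uses three known ideas:

- Oka's lifting proof of polynomial approximation (see [9]);
- truncation of analytic square roots, followed by absorption of the remainder [8, 12];
- comparison of sup-norms with tensor norms through holomorphic extension (see [13]).

The conversion in [8, Lemma 3.2] loses a constant factor in the degree. The construction here applies Putinar's theorem only to finitely many fixed polynomials, so the description of the sets costs an additive constant.

The remaining sections are arranged as follows. Section 2 collects notation and cited results. Section 3 defines $\beta$ and states the main theorem. Section 4 proves the upper bound on the horizon. Section 5 constructs SOS certificates that match it. Section 6 compares $\beta$ with the Green function and with the width of the gap. Section 7 treats examples, and Section 8 concludes. Appendix A proves two polynomial approximation lemmas. Appendix B puts well systems into an algebraic normal form.

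## 2 Preliminaries

### 2.1 Acronyms

**PSH** Plurisubharmonic  
**SDP** Semidefinite Program  
**SOS** Sum-of-Squares

### 2.2 Notation

The real polynomials of degree at most $d$ form the space $\mathbb R_{\le d}[x]$. They are also evaluated at points $z\in\mathbb C^n$. The norm $\|\cdot\|$ is Hermitian for vectors and Frobenius for matrices, while $a\cdot z=\sum_i a_iz_i$ is bilinear. The indicator function of $A$ is $I_A$. A set in $\mathbb C^n$ is *symmetric* if it is invariant under conjugation. A holomorphic function on such a set is *real* if $F(\bar z)=\overline{F(z)}$.

The SOS polynomials of degree at most $d$ form the cone $\Sigma_d[x]$. For $K=\{g_i\ge0,\ h_j=0\}$, the cone $\Sigma_d[K]$ consists of the sums $\sigma_0+\sum_i\sigma_ig_i+\sum_j\mu_jh_j$ in which the $\sigma_i$ are SOS and every term has degree at most $d$. The description of $K$ is *Archimedean* if one of these cones contains $M-\|x\|^2$ for some $M$. In that case, every polynomial that is positive on $K$ lies in some $\Sigma_d[K]$, by Putinar's theorem [14].

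### 2.3 Potentials and Holomorphic Extension

A *potential* is a continuous PSH function $\varphi:\mathbb C^n\to\mathbb R$ such that $\varphi(z)-\log(1+\|z\|)$ is bounded above. For a nonempty compact set $K\subset\mathbb C^n$ and a continuous function $Q:K\to\mathbb R$, put
$$V_{K,Q}(z)=\sup\Big\{\tfrac1k\log|f(z)|\ :\ k\ge1,\ f\in\mathbb C[z],\ \deg f\le k,\ |f|\le e^{kQ}\text{ on }K\Big\}.$$
The *Green function* of $K$ is $V_K=V_{K,0}$. It takes values in $[0,\infty]$, vanishes on $K$, and has compact sublevel sets.

**Theorem 2.1** (Siciak–Zakharyuta, see [10]). *If a potential satisfies $\varphi\le Q$ on $K$, then $\varphi\le V_{K,Q}$ on $\mathbb C^n$.*

The next result is Cartan's extension theorem combined with the open mapping theorem.

**Theorem 2.2** (see [15]). *Let $Y$ be a closed analytic subset of the open unit ball $\mathbb B\subset\mathbb C^N$. There is a constant $C$ such that every holomorphic function on $Y$ of modulus at most $1$ extends to a holomorphic function $G$ on $\mathbb B$ with $|G|\le C$ on $\frac34\mathbb B$.*

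By Cauchy's estimates, the homogeneous parts $G_\nu$ of $G$ satisfy, for all $y\in\mathbb C^N$,
$$|G_\nu(y)|\le C\big(\tfrac43\|y\|\big)^\nu,\qquad \|y\|\,\|\nabla G_\nu(y)\|\le eC\nu\big(\tfrac43\|y\|\big)^\nu.\tag{1}$$

### 2.4 Geodesic Diameters

**Theorem 2.3** (D'Acunto–Kurdyka [3]). *Let $M$ be a connected component of the zero set in $\mathbb R^N$ of a polynomial of degree at most $D$. If $M$ lies in a ball of radius $r$, then any two points of $M$ are joined in $M$ by a curve of length at most $c_NrD^{N-1}$, where $c_N$ depends only on $N$.*

## 3 Certified Horizons

This section recalls the three barrier programs of [1] and states their common growth rate.

### 3.1 Assumptions

Assumptions A1 and A2 are always in force. Assumption A3 is needed only for the SOS programs.

- **A1** The sets $X_0,X_1\subset X$ are nonempty and compact, and $\|x\|\le R$ on $X$.
- **A2** The input set $U$ is compact, contains the Euclidean unit ball, and lies in $[-1,1]^n$.
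- **A3** The sets $X_0,X_1,X,U$ have Archimedean descriptions, and $[0,T]$ is described by $t(T-t)\ge0$. Products are described by listing the constraints of their factors.

### 3.2 Barrier Programs

Write $\mathcal L_uv=\partial_tv+u\cdot\nabla_xv$. A *barrier of degree $d$ and horizon $T>0$* is a polynomial $v\in\mathbb R_{\le d}[t,x]$ with
$$v(0,\cdot)\ge1\text{ on }X_0,\qquad v(T,\cdot)\le0\text{ on }X_1,\qquad \mathcal L_uv\ge0\text{ on }[0,T]\times X\times U.\tag{2}$$
Let $T_d$ be the supremum of the horizons of such barriers. The SOS tightening of (2) is
$$v(0,\cdot)-1\in\Sigma_d[X_0],\qquad -v(T,\cdot)\in\Sigma_d[X_1],\qquad \mathcal L_uv\in\Sigma_d[[0,T]\times X\times U].\tag{3}$$
When $U=[-1,1]^n$, the box program replaces the last constraint of (3) by
$$\zeta_i^+-\zeta_i^-=\partial_{x_i}v,\qquad \zeta_i^\pm\in\Sigma_d[[0,T]\times X],\qquad \partial_tv-\sum_{i=1}^n(\zeta_i^++\zeta_i^-)\in\Sigma_d[[0,T]\times X].\tag{4}$$
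Every solution of either tightening satisfies (2).

### 3.3 Wells and the Growth Exponent

A *well system of depth $b>0$* consists of a potential $\varphi$, finitely many pairwise disjoint bounded open sets $\Omega_1,\dots,\Omega_J\subset\mathbb C^n$, and real levels $w_1,\dots,w_J$, such that:

- **W1** The sets $\Omega_j$ cover $X$, and none of them meets both $X_0$ and $X_1$.
- **W2** For each $j$, $\varphi\le w_j$ on $X\cap\Omega_j$ and $\varphi\ge w_j+b$ on $\partial\Omega_j$.

Define $\beta\in[0,\infty]$ as the supremum of the depths of well systems, with $\beta=0$ if there are none. This number depends only on the sets $X_0,X_1,X$, and it is invariant under real affine changes of coordinates.

**Theorem 3.1.** *There is a constant $C_n$, depending only on $n$, for which the following statements hold.*

*(i) For every $d\ge1$,*
$$T_d\le C_n(1+R^2)\,d^{2n+3}\,e^{\beta(d+1)}.\tag{5}$$

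*(ii) Let $0<b<\beta$. For all sufficiently large $d$ and all $0<T\le e^{bd}$, there is a barrier of degree $d$ and horizon $T$ that is affine in $t$. Under A3 it may be chosen feasible for (3), and also for (4) when $U=[-1,1]^n$.*

*Consequently, if $\beta>0$ and $d(T)$ is the least feasible degree of any one of the programs (2), (3), (4), then*
$$\lim_{d\to\infty}\frac{\log T_d}{d}=\beta,\qquad \lim_{T\to\infty}\frac{d(T)}{\log T}=\frac1\beta.$$

*Proof.* Part (i) is proved in Section 4 and part (ii) in Section 5. The limits follow by letting $b$ increase to $\beta$. ∎

Corollary 6.4 shows that $\beta>0$ exactly when no connected component of $X$ meets both $X_0$ and $X_1$. Proposition 6.2 shows that $\beta<\infty$ when $X$ has an interior point.

## 4 Upper Bounds on Certified Horizons

This section extracts a well system from an arbitrary barrier. No regularity of $X$ is used.

### 4.1 Spherical Lengths

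The wells may extend far into $\mathbb C^n$, so their size is measured in the spherical metric.

**Lemma 4.1.** *Let $g$ be a real polynomial of degree at most $2d+2$ on $\mathbb C^n=\mathbb R^{2n}$, and suppose that $\{g\ge0\}$ is compact. Any two points of a connected component of this set are joined in it by a curve with*
$$\int\frac{\|dz\|}{1+\|z\|^2}\le\Lambda:=c'_nd^{2n+1},$$
*where $c'_n$ depends only on $n$.*

*Proof.* Use the stereographic projection $z=\xi/(1-\xi_0)$ from the unit sphere of $\mathbb R^{2n+1}$. The length element of the sphere is $2\|dz\|/(1+\|z\|^2)$. Define the polynomial $\tilde g=c(1-\xi_0)^{2d+2}g(\xi/(1-\xi_0))$, with $c>0$ chosen so that $\tilde g\le1$ on the sphere. The polynomial
$$(\xi_0^2+\|\xi\|^2-1)^2+(y^2-\tilde g)^2$$
has degree at most $4d+4$, and its zero set in $\mathbb R^{2n+2}$ lies in a ball of radius $\sqrt2$.

The graph of $y=\sqrt{\tilde g}$ over a component of $\{g\ge0\}$ is a connected subset of this zero set. Join the two lifted points by Theorem 2.3 and project the curve to the sphere. The projection lies in the union of the image of $\{g\ge0\}$ and the pole $\xi_0=1$. By compactness the pole is isolated in this union, so the curve avoids it. ∎

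### 4.2 The Wells of a Barrier

*Proof of Theorem 3.1(i).* Let $v$ satisfy (2), and add $(t-T)/(2T)$ to it. Then $v(0,\cdot)>0$ on $X_0$ and $v(T,\cdot)\le0$ on $X_1$. By A2, $\partial_tv>\|\nabla_xv\|$ on $[0,T]\times X$. Put
$$F=(v(0,\cdot),\,v(T,\cdot)),\qquad q=v(T,\cdot)-v(0,\cdot).$$
For $x\in X$ we have $q(x)>\int_0^T\|\nabla_xv(t,x)\|\,dt$. In particular $F$ has no zero on $X$, and
$$F(X_0)\subset(0,\infty)^2,\qquad F(X_1)\subset(-\infty,0]^2.\tag{6}$$

*Step 1: the potential.* A univariate polynomial $h$ of degree less than $d$ satisfies $\max_{[0,T]}h^2\le(d^2/T)\int_0^Th^2$, by expansion in Legendre polynomials. Hence $\max_{[0,T]}|h|\le(d^2/T)\int_0^T|h|$. Apply this to the spatial directional derivatives of $v$. The Jacobian of $F$ then satisfies
$$\|DF\|\le\sqrt2\,d^2q/T\le2d^2\|F\|/T\qquad\text{on }X.\tag{7}$$
Define
$$H(z)=(1+\|z\|^2)\big(\|DF(z)\|^2+\epsilon(1+\|z\|^2)^{d-1}\big)^{1/2},\qquad \kappa=3(1+R^2)d^2/T.$$
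For small $\epsilon>0$, (7) gives $H\le\kappa\|F\|$ on $X$. The function $H^2$ is positive, and it is a sum of squared moduli of polynomials of degree at most $d+1$. Thus $\varphi=(\log H)/(d+1)$ is a potential.

*Step 2: $F$ varies little where $H$ is small.* Set $\eta=\log(3/2)/\Lambda$. The set $K=\{H^2\le\eta^2\|F\|^2\}$ is compact, because $H$ grows like $\|z\|^{d+1}$. Along any curve in $K$,
$$\|dF\|\le\eta\,\|F\|\,\frac{\|dz\|}{1+\|z\|^2}.$$
Lemma 4.1 and Grönwall's inequality give, for $z,z'$ in the same component of $K$,
$$\|F(z')-F(z)\|\le(e^{\eta\Lambda}-1)\|F(z)\|=\tfrac12\|F(z)\|.\tag{8}$$

*Step 3: the wells.* We claim that $2\eta/(3\kappa)\le e^{\beta(d+1)}$, which is (5). We may assume that $2\eta>3\kappa$. Then $X$ lies in the bounded open set $\{H<\eta\|F\|\}$. Let $\Omega_1,\dots,\Omega_J$ be the components of this set that meet $X$. There are finitely many of them because $X$ is compact.

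Each $\overline{\Omega_j}$ is a connected subset of $K$. By (6) and (8), it cannot meet both $X_0$ and $X_1$, so W1 holds. Let $M_j=\max_{\overline{\Omega_j}}\|F\|$. Then (8) gives
$$H\le\kappa M_j\ \text{ on }X\cap\Omega_j,\qquad H=\eta\|F\|\ge\tfrac23\eta M_j\ \text{ on }\partial\Omega_j.\tag{9}$$
This is W2 with depth $\frac1{d+1}\log\frac{2\eta}{3\kappa}$, which proves the claim. ∎

## 5 SDP-based Certification

This section proves Theorem 3.1(ii). If A3 is not assumed, read $\Sigma_d[K]$ as the cone of polynomials of degree at most $d$ that are nonnegative on $K$. The proofs are unchanged, and Putinar's theorem is then not needed.

### 5.1 Frames

A *frame of degree $k$* is a list $P=(P_1,\dots,P_N)$ that spans $\mathbb R_{\le k}[x]$. Since the constant $1$ is in its span, $\|P\|$ is bounded below on $\mathbb C^n$ by a positive number. Write $s=\sum_iP_i^2$, so that $s=\|P\|^2$ at real points.

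The first lemma turns a bound on $\mathbb C^n$ into an SOS certificate of the same degree.

**Lemma 5.1.** *For each frame $P$ of degree $k$ there is a constant $C$ with the following property. If $l\ge1$ and $f\in\mathbb R_{\le2kl}[x]$ satisfies $|f|\le\|P\|^{2l}$ on $\mathbb C^n$, then $C4^ls^l\pm f\in\Sigma_{2kl}[x]$.*

The second lemma is an estimate of Bernstein–Walsh type that holds on all of $\mathbb C^n$.

**Lemma 5.2.** *Let $P$ be a frame of degree $k$, and let $\Omega$ be a symmetric union of components of $\{\|P\|<A\}$. Put $\Omega'=\Omega\cap\{\|P\|<A/2\}$. There is a constant $C$ such that, for every $m\ge1$ and every real holomorphic $F$ on $\Omega$ with $|F|\le1$, some $f\in\mathbb R_{\le km}[x]$ satisfies*
$$|f-I_{\Omega'}F|+\|\nabla f-I_{\Omega'}\nabla F\|\le C(2\|P\|/A)^m\qquad\text{on }\mathbb C^n.$$

*Proof of Lemmas 5.1 and 5.2.* See Appendix A. ∎

The third lemma replaces a well system by an algebraic one.

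**Lemma 5.3.** *Let $0<b'<\beta$. For arbitrarily large $k$, there exist a frame $P$ of degree $k$, numbers $a_1,\dots,a_J>0$, and pairwise disjoint sets $\Omega_1,\dots,\Omega_J$ that satisfy W1 and the following conditions, where $\lambda=e^{kb'}$.*

- **N1** *$\Omega_j$ is a symmetric union of components of $\{\|P\|<\lambda a_j\}$.*
- **N2** *$\|P\|<2a_j$ on $X\cap\Omega_j$, and $\|P\|\ge a_j/2$ on $\Omega_j$.*
- **N3** *For each $\omega\in[-5,5]^J$, some $\rho\in\mathbb R_{\le k}[x]$ satisfies $|\rho-\omega_ja_j|\le a_j/2$ on each $\Omega_j$, and $|\rho|\le6\|P\|/\lambda$ outside $\bigcup_j\Omega_j$.*

*Proof.* See Appendix B. ∎

### 5.2 Certificates for Nearly Locally Constant Polynomials

Fix $b<b'<\beta$. Fix data from Lemma 5.3 with $k$ so large that
$$\lambda>576,\qquad \lambda/16>e^{kb}.\tag{10}$$
In the rest of this section the integer $l$ tends to infinity, and constants do not depend on $l$ or $T$. Put $\Omega_j'=\Omega_j\cap\{\|P\|<\lambda a_j/2\}$ and $\Omega'=\bigcup_j\Omega'_j$.

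Let $e_j\in\mathbb R_{\le2kl}[x]$ be given by Lemma 5.2 for $F=1$ on $\Omega_j$ and $m=2l$. For a fixed $c\in\mathbb R^J$, define
$$f_c=\sum_jc_j(4a_j)^{2l}e_j.$$
This polynomial depends linearly on $c$, and
$$\Big|f_c-\sum_jc_j(4a_j)^{2l}I_{\Omega'_j}\Big|+\|\nabla f_c\|\le C(8\|P\|/\lambda)^{2l}\qquad\text{on }\mathbb C^n.\tag{11}$$
The values of $f_c$ in different wells may differ by exponential factors. The next result nevertheless certifies its positivity with a bounded excess of degree.

**Proposition 5.4.** *Suppose that all $c_j$ are nonzero. Let $K\in\{X_0,X_1,X\}$ meet only wells with $c_j>0$. Then there are constants $\gamma>0$ and $d_0$ such that, for all large $l$,*
$$f_c-\gamma s^l\in\Sigma_{2kl+d_0}[K].$$

*Proof.* Take $\rho$ from N3, with $\omega_j=3$ if $c_j>0$ and $\omega_j=-5$ if $c_j<0$. We will write $f_c=\rho^{2l-1}+r^2+E$ with a small remainder $E$.

*Step 1: the odd power.* By N2 and N3, $\rho>\|P\|$ on $K$. Choose $\gamma>0$ such that $\rho>2\gamma s$ on $K$. By Putinar's theorem, the two fixed polynomials $\rho^2-s$ and $\rho-2\gamma s$ lie in some $\Sigma_{d_0}[K]$. Therefore
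$$\rho^{2l-1}-2\gamma s^l=(\rho-2\gamma s)\rho^{2l-2}+2\gamma(\rho^2-s)\sum_{i=1}^{l-1}s^i\rho^{2(l-1-i)}\ \in\ \Sigma_{2kl+d_0}[K].\tag{12}$$

*Step 2: the square.* On $\Omega_j$, let $h=c_j(4a_j)^{2l}-\rho^{2l-1}$. The following estimates are uniform on $\Omega_j$.

- If $c_j>0$, then $|\rho|\le\frac72a_j$, so $h=c_j(4a_j)^{2l}(1+o(1))$.
- If $c_j<0$, then $\operatorname{Re}(-\rho)\ge\frac92a_j$ and $|\rho|\le\frac{11}2a_j$, so $h=(-\rho)\,\rho^{2l-2}(1+o(1))$.

For large $l$, take principal square roots of the factors $1+o(1)$, and also of $-\rho$ in the second case. This gives a real holomorphic function $F$ on $\Omega_j$ with $F^2=h$ and $|F|\le C(6a_j)^l$.

Apply Lemma 5.2 with $m=l$ in each well, after scaling $F$, and add the results. We obtain $r\in\mathbb R_{\le kl}[x]$ with $|r-I_{\Omega'}F|\le C(12\|P\|/\lambda)^l$. The lower bound in N2 gives $|F|\le C(12\|P\|)^l$. Hence
$$|r^2-I_{\Omega'}h|\le C(144/\lambda)^l\|P\|^{2l}\qquad\text{on }\mathbb C^n.\tag{13}$$

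*Step 3: the remainder.* The polynomial $E=f_c-r^2-\rho^{2l-1}$ has degree at most $2kl$, and
$$E=\Big(f_c-\sum_jc_j(4a_j)^{2l}I_{\Omega'_j}\Big)-(r^2-I_{\Omega'}h)-(1-I_{\Omega'})\rho^{2l-1}.$$
On $\Omega_j\setminus\Omega_j'$ we have $a_j\le2\|P\|/\lambda$. So N3 gives $|\rho|\le11\|P\|/\lambda$ everywhere outside $\Omega'$. Since $\|P\|$ is bounded below, the last term has modulus at most $C(11\|P\|/\lambda)^{2l}$.

Together with (11) and (13), this yields $|E|\le C(144/\lambda)^l\|P\|^{2l}$ on $\mathbb C^n$. By Lemma 5.1, $E+C(576/\lambda)^ls^l\in\Sigma_{2kl}[x]$. By (10), $E+\gamma s^l\in\Sigma_{2kl}[x]$ for large $l$. The result now follows from (12) and
$$f_c-\gamma s^l=(\rho^{2l-1}-2\gamma s^l)+r^2+(E+\gamma s^l).\qquad∎$$

### 5.3 Construction of the Barrier

*Proof of Theorem 3.1(ii).* Let $c_j=1$ if $\Omega_j$ meets $X_0$, and let $c_j=-2$ otherwise. With $\mathbf 1=(1,\dots,1)$, put
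$$p=f_c,\qquad q=f_{\mathbf 1},\qquad \tau=t/T,\qquad v=p+\tau q.$$
Then $-v(T,\cdot)=f_{-c-\mathbf 1}$. The entries of $-c-\mathbf 1$ are nonzero, and by W1 they equal $1$ on the wells that meet $X_1$. Proposition 5.4 gives common constants $\gamma,d_0$ such that, with $D=2kl+d_0$,
$$v(0,\cdot)-\gamma s^l\in\Sigma_D[X_0],\qquad -v(T,\cdot)\in\Sigma_D[X_1],\qquad q-\gamma s^l\in\Sigma_D[X].\tag{14}$$

By (11) and Lemma 5.1, there is a number $\epsilon_l=C(16/\lambda)^{2l}$ such that $S=\epsilon_ls^l$ satisfies $S\pm g\in\Sigma_{2kl}[x]$ for every $g\in\{\partial_ip,\partial_iq\}$. Use the identity
$$2S+yg=\tfrac12(2+y)(S+g)+\tfrac12(2-y)(S-g),\qquad y\in\{\pm1,\ \pm\tau,\ u_i,\ \tau u_i\}.$$
The fixed polynomials $2\pm y$ are positive for $(\tau,u)\in[0,1]\times U$. They have Putinar certificates of fixed degree, which involve $u$ only if $y$ does. After an increase of $d_0$, we get
$$4nS+u\cdot\nabla_xv\in\Sigma_D[[0,T]\times X\times U],\qquad \zeta_i^\pm:=\tfrac12(4S\pm\partial_{x_i}v)\in\Sigma_D[[0,T]\times X].\tag{15}$$

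Now suppose that $T\le\gamma/(4n\epsilon_l)$. By (14),
$$\partial_tv-4nS=\frac{q-\gamma s^l}{T}+\Big(\frac\gamma T-4n\epsilon_l\Big)s^l\in\Sigma_D[X].\tag{16}$$
Adding (16) to the first inclusion of (15) gives the Lie constraint of (3). Since $\sum_i(\zeta_i^++\zeta_i^-)=4nS$, the constraints (4) also hold.

Lemma 5.1, applied to a constant, shows that $s^l$ minus a small positive number is SOS. By (14), a positive multiple of $v$ therefore satisfies the initial constraint as well.

Every horizon up to a constant multiple of $(\lambda/16)^{2l}$ is thus certified in degree $2kl+d_0$. Given $d$, take $l=\lfloor(d-d_0)/(2k)\rfloor$. By (10), these horizons include $(0,e^{bd}]$ once $d$ is large. ∎

**Remark 1.** The polynomial $f_c$ does not depend on $K$. The theorem therefore extends to finite unions of Archimedean sets with one constraint per piece, as in [1, Remark 2]. It suffices to apply Proposition 5.4 to each piece.

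### 5.4 Computational Complexity

For $0<\beta<\infty$, the largest Gram matrix of (4) at the least feasible degree has size asymptotic to $\frac1{(n+1)!}\big(\frac{\log T}{2\beta}\big)^{n+1}$. Redundant constraints, products of constraints, and degenerate descriptions cannot change this leading term.

The time variable can also be removed. If $v$ is affine in $t$, then so is $\mathcal L_uv$, and the Lie constraint needs to be imposed only at $t=0$ and $t=T$. Substituting these two values into (15) and (16) gives certificates in $x$ alone. This smaller box program has the same exponent $\beta$. Its Gram matrices have size $\binom{n+\lfloor d/2\rfloor}{n}$ instead of $\binom{n+1+\lfloor d/2\rfloor}{n+1}$.

## 6 Evaluation of the Exponent

This section compares $\beta$ with the mountain-pass height of the Green function,
$$\beta_0=\inf\{h\ge0\ :\ \text{some connected component of }\{V_X\le h\}\text{ meets both }X_0\text{ and }X_1\}.$$

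### 6.1 Comparison with the Green Function

**Proposition 6.1.** *The number $\beta_0$ is the supremum of the depths of well systems whose levels are all equal. In particular $\beta_0\le\beta$. Barriers of the form $p(x)+ct$ obey (5) with $\beta_0$ in place of $\beta$.*

*Proof.* Take a system of depth $b$ with equal levels, which we may assume to be $0$. Theorem 2.1 gives $\varphi\le V_X$. A connected set that meets $X_0$ and $X_1$ must meet some $\partial\Omega_j$, where $V_X\ge b$. Hence $b\le\beta_0$.

Conversely, let $0<h<\beta_0$. No component of the compact set $\{V_X\le h\}$ meets both $X_0$ and $X_1$. This set therefore splits into two disjoint compact sets that contain $X_0$ and $X_1$ respectively. Choose bounded open neighborhoods of these two sets with disjoint closures. On their boundaries $V_X>h$. By compactness, finitely many polynomials $f_i$ from the definition of $V_X$ give a potential $\max(0,\max_i\frac1{k_i}\log|f_i|)$ that vanishes on $X$ and exceeds $h$ on both boundaries.

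Finally, if $v=p(x)+ct$, then the polynomial $q$ of Section 4.2 is constant. For small $\epsilon$, (7) gives $H\le\kappa q$ on $X$. Also $\|F\|\ge q/\sqrt2$ everywhere. Thus (9) holds with every $M_j$ replaced by $q$, and the levels are equal. ∎

**Proposition 6.2.** *If $\Gamma\subset\mathbb C^n$ is connected and contains $X$, then $\beta\le\sup_\Gamma V_X$. Consequently $\beta<\infty$ if $X$ has an interior point, and $\beta=\beta_0$ if $X$ consists of two components that contain $X_0$ and $X_1$ respectively.*

*Proof.* Take a system of depth $b$. Among the wells that meet $X$, let $\Omega_j$ have the highest level. Then $\varphi-w_j\le V_X$ by Theorem 2.1. The set $\Gamma$ meets $\Omega_j$ but is not contained in it. So $\Gamma$ meets $\partial\Omega_j$, where $V_X\ge b$.

If $X$ contains a cube, then $V_X$ is at most the Green function of that cube, which is continuous. In this case take a ball for $\Gamma$. In the case of two components, take for $\Gamma$ a component of $\{V_X\le h\}$ that meets both, for any $h>\beta_0$. ∎

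### 6.2 A Dimension-Free Gap Bound

**Theorem 6.3.** *Suppose that $X=A\cup B$, where $A\supset X_0$ and $B\supset X_1$ are compact sets at distance $\delta>0$. Then $\beta\ge\beta_0\ge\delta/(2R)$.*

*Proof.* Scale so that $R=1$, and put $\theta=\delta/2$. Each $z\in\mathbb C^n$ has the lifts $Z_\pm(z)=(z,\pm\sqrt{1-z\cdot z})$ to the quadric $Z\cdot Z=1$. On this quadric, $\operatorname{Re}Z\perp\operatorname{Im}Z$ and $\|\operatorname{Re}Z\|\ge1$. The full lifts $\tilde A,\tilde B$ of $A,B$ lie on the real unit sphere, at angular distance at least $2\theta$.

Let $\psi(z)$ be the angular distance from $\operatorname{Re}Z/\|\operatorname{Re}Z\|$ to $\tilde A$, where $Z=Z_\pm(z)$. By reflection symmetry this does not depend on the sign, so $\psi$ is continuous. It vanishes on $A$ and is at least $2\theta$ on $B$. Any connected set that meets $A$ and $B$ thus contains a point $z^*$ with $\psi(z^*)=\theta$.

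Let $Z^*$ be a lift of $z^*$, and put $a=\operatorname{Re}Z^*/\|\operatorname{Re}Z^*\|$. Then $a\cdot Z^*$ is real and at least $1$, whereas $a\cdot Z\in[-1,\cos\theta]$ on $\tilde A\cup\tilde B$. Let $g$ be the Green function of $[-1,\cos\theta]$, and put
$$\varphi(z)=\max_\pm\,g(a\cdot Z_\pm(z)).$$
This function is continuous, and it is PSH off the hypersurface $z\cdot z=1$. It is therefore PSH everywhere. It has logarithmic growth and vanishes on $X$. By Theorem 2.1,
$$V_X(z^*)\ge g(1)=\operatorname{arcosh}\frac{3-\cos\theta}{1+\cos\theta}=2\operatorname{artanh}\big(\sin\tfrac\theta2\big)\ge\theta.\qquad∎$$

**Corollary 6.4.** *We have $\beta>0$ if and only if no connected component of $X$ meets both $X_0$ and $X_1$. This holds if and only if, for some $d$, there is a barrier of degree $d$ and horizon $T>C_n(1+R^2)d^{2n+3}$.*

*Proof.* If a component meets both sets, then W1 is impossible. So $\beta=0$, and (5) excludes such a barrier. Otherwise the compact set $X$ splits as in Theorem 6.3. So $\beta>0$, and Theorem 3.1(ii) supplies the barrier. ∎

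A barrier above this threshold proves disconnectedness without any bound on the geodesic diameter of $X$.

### 6.3 Failure of the Mountain-Pass Formula

Let $X\subset\mathbb R$ be a finite union of disjoint compact intervals of positive length. Then $V_X$ is continuous, and it equals $\int\log|z-x|\,d\mu(x)$ plus a constant, where $\mu$ is the equilibrium measure of $X$ [16]. In particular,
$$V_X(c+\mathrm iy)\ge V_X(c)\qquad\text{for all }c,y\in\mathbb R.\tag{17}$$
Define the *height* of a bounded gap of $X$ as the maximum of $V_X$ on that gap.

**Theorem 6.5.** *Let $X_0=\{x_0\}$ and $X_1=\{x_1\}$ lie in different intervals. Then $\beta_0$ is the largest height of a gap between $x_0$ and $x_1$. We have $\beta=\beta_0$ if no other gap is higher, and $\beta>\beta_0$ otherwise.*

*Proof.* The formula for $\beta_0$ follows from (17) and from considering the segment between $x_0$ and $x_1$. Let $h^*$ be the largest height of any gap. Proposition 6.2, with $\Gamma$ the convex hull of $X$, gives $\beta\le h^*$. This settles the case $h^*=\beta_0$.

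Suppose that $h^*>\beta_0$. Choose $c$ between $x_0$ and $x_1$ with $V_X(c)=\beta_0$, and choose $c^*$ in a gap with $V_X(c^*)=h^*$. Let $X'$ be the part of $X$ on the same side of $c^*$ as $x_0$ and $x_1$. The function $V_{X'}-V_X$ is nonnegative and harmonic on the connected set $\mathbb C\setminus X$. It is positive near $X\setminus X'$, and hence on all of $\mathbb C\setminus X$.

Take a disc that contains $X$ and has $V_X>h^*$ on its boundary. Cut it into three wells along the lines $\operatorname{Re}z=c$ and $\operatorname{Re}z=c^*$. Use the potential $\varphi=(1-\epsilon)V_X+\epsilon V_{X'}$. The two wells that meet $X'$ have level $0$, and $\varphi>V_X\ge\beta_0$ on their compact boundaries. The third well has level $O(\epsilon)$, and $\varphi\ge h^*$ on its boundary. For small $\epsilon>0$, the depth exceeds $\beta_0$. ∎

## 7 Examples

### 7.1 Two Intervals

The first example of [1] has $X=[0,0.4]\cup[0.8,1]$, with one query point in each interval. Put $\Pi(x)=|x(x-0.4)(x-0.8)(x-1)|$. Theorem 6.5 and the classical formula for the Green function of two intervals give
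$$\beta=\int_{0.4}^c\frac{c-x}{\sqrt{\Pi(x)}}\,dx,\qquad\text{where}\quad\int_{0.4}^{0.8}\frac{c-x}{\sqrt{\Pi(x)}}\,dx=0.$$
Numerical quadrature gives $c\approx0.61$ and $\beta\approx0.436$. In the long run, each degree multiplies the horizon by about $1.55$.

### 7.2 Cut Ball

Let $X=\{x\in\mathbb R^n:\|x\|\le1,\ |x_1|\ge a\}$ with $0<a<1$, and let $X_0,X_1$ lie on opposite sides of the cut. Put $E=[-1,-a]\cup[a,1]$. Then $V_X(z)\ge V_E(z_1)$, with equality on the first coordinate axis. Also $V_E(z_1)=\frac12V_{[a^2,1]}(z_1^2)$. Proposition 6.2 and (17) give, in every dimension,
$$\beta=V_E(0)=\operatorname{artanh}a,\qquad \lim_{d\to\infty}T_d^{1/d}=\sqrt{\frac{1+a}{1-a}}.$$
Here $\delta/(2R)=a$. Letting $a\to0$ shows that the constant in Theorem 6.3 cannot be increased.

### 7.3 A Distant Third Component

Let $X=[-2,-1]\cup[1,2]\cup[L,2L]$ with $L\ge10$, and let $X_0=\{-1\}$ and $X_1=\{1\}$.

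On the disc $|z|\le L$ we have $V_X\le V_{[L,2L]}\le\operatorname{arcosh}5<\log10$. This disc contains the ellipse $\{V_{[1,2]}\le\log L\}$. By the maximum principle, $V_X\le\frac{\log10}{\log L}V_{[1,2]}$ in the ellipse. Since $V_{[1,2]}<\log10$ on $[-1,1]$, it follows that
$$\beta_0\le(\log10)^2/\log L.$$

Next let $f(z)=(z^2-\frac52)(z-\frac32L)^5$ and $\varphi=\frac17\max(0,\log|f|)$. Take as wells the two components of $\{|z^2-\frac52|<\frac52\}$ and the disc $\{|z-\frac32L|<L\}$. As $L\to\infty$, the ratio $\min_{\partial\Omega_j}|f|\,/\max_{X\cap\Omega_j}|f|$ tends to $5/3$ for the first two wells and to $2$ for the third. Hence
$$\liminf_{L\to\infty}\beta\ge\tfrac17\log\tfrac53.$$

Thus $\beta/\beta_0\to\infty$ as $L\to\infty$. By Proposition 6.1, restricting to barriers $p(x)+ct$ multiplies the asymptotic degree by an unbounded factor. The loss is caused by a component that contains neither query point.

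## 8 Conclusion

This paper identified the exact exponential growth rate of the horizon certified by polynomial path-disconnectedness barriers. The rate is the largest depth of a separating well system. It is attained by barriers that are affine in time, and by the SOS programs of [1] under every Archimedean description. It equals the mountain-pass height of the Green function for two components, and it can be much larger for three.

Some finer questions remain open. The degree from which Theorem 3.1(ii) applies depends on the sets and their descriptions, and the proof does not bound it effectively. The factor $d^{2n+3}$ in (5) is not claimed to be optimal. It would also be useful to determine how much barriers that are nonlinear in time can gain at the subexponential scale.

## Appendix A Polynomial Approximation

This appendix derives Lemmas 5.1 and 5.2 from Theorem 2.2.

*Proof of Lemma 5.1.* Homogenize $P$ in degree $k$ and $f$ in degree $2kl$, obtaining $\hat P$ and $\hat f$ on $\mathbb C^{n+1}$. By homogeneity and continuity, $|\hat f|\le\|\hat P\|^{2l}$.

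The entries of $\hat P$ span the forms of degree $k$. So $Y=\hat P(\mathbb C^{n+1})$ is an injective linear image of the Veronese cone, and it is a closed algebraic cone. For the same reason, $\hat f=h\circ\hat P$ for some form $h$ of degree $2l$. We have $|h|\le1$ on $Y\cap\mathbb B$.

Extend $h|_{Y\cap\mathbb B}$ to $G$ by Theorem 2.2. The constant depends only on $P$. Since $Y$ is a cone, $G_{2l}=h$ on $Y$, and so $f=G_{2l}\circ P$.

Arrange the symmetric coefficient tensor of $G_{2l}=\sum_\alpha g_\alpha y^\alpha$ as a symmetric $N^l\times N^l$ matrix $M$. Then $f=(P^{\otimes l})^\top MP^{\otimes l}$. Let $\sigma$ be the uniform probability measure on $\partial\mathbb B$. Orthogonality of the monomials gives
$$\|M\|^2=\sum_\alpha\frac{\alpha!}{(2l)!}|g_\alpha|^2=\binom{2l+N-1}{N-1}\int_{\partial\mathbb B}|G_{2l}|^2\,d\sigma.$$
By (1), $\|M\|\le C4^l$ with $C$ independent of $l$. Since $f$ and $P$ are real, $M$ may be replaced by its real part. Then $C4^l\,\mathrm{Id}\pm M$ is a positive semidefinite Gram matrix for $C4^ls^l\pm f$. ∎

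*Proof of Lemma 5.2.* Put $y(z)=P(z)/A$. Each coordinate $z_i$ lies in the span of $P$, so the map $y$ has a linear left inverse. It therefore embeds $\{\|P\|<A\}$ as a closed analytic subset of $\mathbb B$. The function $I_\Omega F$ is holomorphic on $\{\|P\|<A\}$. By Theorem 2.2, it equals $\sum_\nu G_\nu\circ y$ there, with locally uniform convergence.

Because $P$ spans $\mathbb R_{\le k}[x]$, there are constant matrices $B_i$ with $\partial_iy=B_iy$. Hence (1) gives, on all of $\mathbb C^n$,
$$|G_\nu\circ y|+\|\nabla(G_\nu\circ y)\|\le C(1+\nu)\big(\tfrac23\big)^\nu(2\|y\|)^\nu.$$

Take $f=\sum_{\nu\le m}G_\nu\circ y$. Where $2\|y\|<1$, we have $I_{\Omega'}=I_\Omega$, and we sum this bound over $\nu>m$. Where $2\|y\|\ge1$, we have $I_{\Omega'}=0$, and we sum it over $\nu\le m$. Both sums are at most $C(2\|y\|)^m$.

Finally, replace $f$ by $\frac12(f(z)+\overline{f(\bar z)})$. This makes the coefficients real and preserves the estimate. ∎

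## Appendix B Normal Form of a Well System

This appendix proves Lemma 5.3.

*Step 1: an algebraic potential.* Choose $\epsilon>0$ and a well system $(\varphi,O_j,w_j)$ of depth at least $b'+3\epsilon$ in which every well meets $X$. Apply Theorem 2.1 with $K=\bigcup_j\overline{O_j}$ and $Q=\varphi$. By compactness, and after passing to powers, there are polynomials $f_1,\dots,f_M$ of degree at most $k_0$ such that
$$\varphi-\epsilon\le\max_i\tfrac1{k_0}\log|f_i|\le\varphi\qquad\text{on }K.$$
Taking further powers makes $k_0$ arbitrarily large while $M$ stays fixed.

Write $f_i=f_i'+\mathrm if_i''$, where $f_i'$ and $f_i''$ have real coefficients. Let the frame $\Phi$ consist of all $f_i'$ and $f_i''$, together with small positive multiples of all monomials of degree at most $k_0$. If these multiples are small enough, then
$$\|\Phi\|\ge e^{k_0(\varphi-\epsilon)}/\sqrt2\ \text{ on }K,\qquad \|\Phi\|\le\sqrt{M+1}\,e^{k_0\varphi}\ \text{ on }X.$$
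Put $\alpha_j=e^{k_0(w_j+\epsilon)}$ and $\mu=e^{k_0b'}$. Fix $k_0$ so large that
$$\|\Phi\|<\alpha_j\ \text{ on }X\cap O_j,\qquad \|\Phi\|\ge4\mu\alpha_j\ \text{ on }\partial O_j.$$

Let $D_j$ be the union of the components of $\{\|\Phi\|<4\mu\alpha_j\}$ that meet $X\cap O_j$. Each of these components contains a real point, so it is symmetric. It avoids $\partial O_j$, so it lies in $O_j$. Put $D_j'=D_j\cap\{\|\Phi\|<2\mu\alpha_j\}$. Then $X\cap O_j\subset D'_j\subset O_j$.

*Step 2: raising the floor of each well.* For a large integer $m$, put $k=k_0m$, $a_j=\alpha_j^m$, and $\lambda=\mu^m=e^{kb'}$. Apply Lemma 5.2 to the frame $\Phi$ and the constant $1$ on $D_j$, and multiply by $a_j$. This gives $\rho_j\in\mathbb R_{\le k}[x]$ with
$$|\rho_j-a_jI_{D_j'}|\le C2^{-m}\|\Phi\|^m/\lambda,$$
where $C$ does not depend on $m$. For large $m$ and all $\omega\in[-5,5]^J$, the polynomial $\rho_\omega=\sum_j\omega_j\rho_j$ therefore satisfies
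$$\Big|\rho_\omega-\sum_j\omega_ja_jI_{D'_j}\Big|\le\frac{\|\Phi\|^m}{2\lambda}\qquad\text{on }\mathbb C^n.\tag{18}$$
Define
$$P=(\Phi^{\otimes m},\rho_{\mathbf 1}),\qquad \Omega_j=D_j'\cap\{\|P\|<\lambda a_j\}.$$
The list $P$ is a frame of degree $k$, and $\|P\|^2=\|\Phi\|^{2m}+|\rho_{\mathbf 1}|^2$.

*Step 3: verification.* The set $\{\|P\|<\lambda a_j\}$ lies in $\{\|\Phi\|<2\mu\alpha_j\}$, in which $D'_j$ is relatively open and closed. This proves N1.

On $\Omega_j$, the right side of (18) is at most $a_j/2$. On $D'_j\setminus\Omega_j$ we have $a_j\le\|P\|/\lambda$, so (18) gives $|\rho_\omega|\le6\|P\|/\lambda$. The same bound holds outside all the sets $D'_j$. This proves N3.

Taking $\omega=\mathbf 1$ gives $\|P\|\ge|\rho_{\mathbf 1}|\ge a_j/2$ on $\Omega_j$. On $X\cap O_j$ we have $\|\Phi\|^m<a_j$ and $|\rho_{\mathbf 1}|\le\frac32a_j$, so $\|P\|<2a_j$. This proves N2.

Once $\lambda\ge2$, the last bound also gives $X\cap O_j\subset\Omega_j\subset O_j$. The sets $\Omega_j$ are therefore disjoint and satisfy W1. ∎
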